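# Neural Networks Trained by Local Weight Permutation Have a Sharp Universality Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chen and Qiao showed that a ReLU network can approximate any continuous function on an interval when training only permutes its output weights. We ask how much rewiring this takes. For their paired initialization, one round of nearest-neighbour swaps is enough if the output may be rescaled. If the $N$ weights start in random order, they must be allowed to travel a distance of order $\sqrt N$, and the exact threshold is the oscillation of their partial sums. Without rescaling, we determine the limit law of the best uniform error, which is the same for every target. For independent uniform weights and unrestricted permutations this law is $\chi_1^2/48$, so universality fails. Finally, starting from a shuffled initialization, accuracy $\varepsilon$ requires moving $\Theta(N^{2/3}\varepsilon^{-1/3})$ weights.

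## 1. Introduction

The universal approximation property (UAP) survives surprisingly severe restrictions on a network's parameters. Qiu and Suda (2020) trained image classifiers by relocating the initial weights without changing their values. Cai, Chen and Qiao (2025) proved that such *permutation training* has the UAP on $[0,1]$ when the weights come in opposite pairs.

Their theorems allow every weight to go anywhere. They do not say whether learning is a slight rearrangement or a complete one. We therefore ask: **how far must the weights travel, and how many of them must move?** For the same network, our findings are as follows.

1. From the paired initialization, with a trainable output scale, no weight needs to move more than one position.
2. From a random order, the UAP has a sharp threshold at travel distance of order $\sqrt N$.
3. With the output scale fixed, the best error has an explicit limit law that does not depend on the target. For independent weights this limit is positive even if all permutations are allowed.
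4. With the output scale fixed and the paired weights shuffled, the number of weights that must move has exact order $N^{2/3}\varepsilon^{-1/3}$.

### 1.1. Locality in hardware implementation

Permutation training is motivated by devices that store fixed weights and reconnect them through a switching circuit (Qiu and Suda, 2020; Cai et al., 2025). A permutation that moves each entry at most $r$ places is a product of at most $2r-1$ rounds of disjoint adjacent swaps (Panova, 2012). Conversely, $r$ rounds move no entry more than $r$ places. Our results thus determine, within a factor of two, the depth that a nearest-neighbour circuit needs. It is one for the paired order, and of order $\sqrt N$ for the same weights shuffled.

### 1.2. Related works

The closest work is Cai et al. (2025). We borrow two of its ideas: building the target from small steps, and turning unused pairs of neurons into linear functions. That paper studies independent weights only numerically, with a trainable output scale. Theorem 2.2 proves the UAP in that case, and Theorem 2.3 shows that the scale cannot be dropped. Qiu and Suda (2020) measured how far the ranks of weights move during training. We know of no earlier theorem on the range or the number of moves that the UAP requires.

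Random univariate ReLU networks were described as integrated random walks by Chen, Gamst and Walker (2018). The principle that a finite buffer confines a cumulative sum to a tube appears in the study of Brownian taut strings (Lifshits and Setterqvist, 2015). Our boundary obstruction is the mechanism behind the half-line inequality of Landau (1913). Lemma 3.1 is the standard rounding argument used by Beck and Fiala (1981), and Lemma 3.2 is error feedback as in sigma-delta quantization (Daubechies and DeVore, 2003).

### 1.3. Outline

Section 2 states the theorems and explains the ideas. Section 3 contains the proofs. Section 4 discusses limitations, and Section 5 concludes.

## 2. Notations and main results

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$ and $\operatorname{osc}g=\sup g-\inf g$. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The letter $C$ denotes absolute constants.

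### 2.1. Neural network architecture

Let $N=2n$. The *knots* $b_1<\dots<b_n$ are either $b_k=(k-1)/(n-1)$, or $n$ independent uniform points of $[0,1]$ in increasing order, independent of the weights. All results hold for both choices. For $\theta=(p_1,q_1,\dots,p_n,q_n)\in[-1,1]^N$, put
$$F_\theta(x)=\sum_{k=1}^n\big[p_k(x-b_k)_++q_k(b_k-x)_+\big].$$
The network of Cai et al. is $\alpha+\gamma F_\theta$, and $(\alpha,\gamma)$ is its *linear layer*. The positions $1,\dots,N$ of $\theta$ are called *slots*. Away from the knots,
$$F_\theta'(x)=\Theta(2k(x))-Q,\qquad \Theta(y)=\sum_{j\le y}\theta_j,\quad Q=\sum_kq_k,\quad k(x)=\#\{k:b_k\le x\}.\tag{1}$$

### 2.2. Permutations and their cost

A permutation $\tau$ acts on the initial weights $W=(w_1,\dots,w_N)$ by sending $w_j$ to slot $\tau(j)$. Its *range* is $\max_j|\tau(j)-j|$. For $f\in C([0,1])$, define
$$E_r(f)=\min_{\operatorname{range}\tau\le r}\|F_{\tau W}-f\|,\qquad E_r^{\rm lin}(f)=\min_{\operatorname{range}\tau\le r}\ \inf_{\alpha,\gamma\in\mathbb R}\|\alpha+\gamma F_{\tau W}-f\|.$$
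Both are 1-Lipschitz in $f$. Let $K(f,\varepsilon)$ be the least value of $\#\{j:\tau(j)\ne j\}$ among all $\tau$, of any range, with $\|F_{\tau W}-f\|\le\varepsilon$.

### 2.3. Weight configuration and main theorems

Let $v_k=(k-1)/(n-1)$, or let the $v_k$ be independent and uniform on $[0,1]$. We consider three initializations.

- **Paired:** $W=(v_1,-v_1,\dots,v_n,-v_n)$, as in the theorems of Cai et al.
- **Shuffled:** the same numbers in a uniformly random order.
- **Totally random:** the $w_j$ are independent and uniform on $[-1,1]$.

**Theorem 2.1 (UAP by neighbouring swaps).** *For the paired initialization, $E_1^{\rm lin}(f)\to0$ in probability for every $f\in C([0,1])$. Moreover, $E_{r_N}(f)\to0$ in probability for every such $f$ if and only if $r_N\to\infty$.*

For the other two initializations, let $S(y)=\sum_{j\le y}w_j$. The process $S(Nx)/\sqrt N$ converges in law to $s=B/\sqrt3$. Here $B$ is a standard Brownian bridge in the shuffled case and a standard Brownian motion in the totally random case (Billingsley, 1968, Theorems 24.1 and 16.1).

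**Theorem 2.2 (Sharp threshold with a linear layer).** *Let $W$ be shuffled or totally random, and let $r/\sqrt N\to\rho\in[0,\infty]$. For every $f\in C([0,1])$ and $\varepsilon>0$,*
$$\liminf_N\mathbb P\big(E_r^{\rm lin}(f)\le\varepsilon\big)\ge\mathbb P(\operatorname{osc}s<\rho).$$
*For every continuous $f$ that is not Lipschitz,*
$$\lim_{\varepsilon\to0}\limsup_N\mathbb P\big(E_r^{\rm lin}(f)\le\varepsilon\big)=\mathbb P(\operatorname{osc}s<\rho).$$

Without the linear layer we can compute the error itself. Put $\psi(u)=-u-\log(1-u)$. For $\operatorname{osc}s<\rho<\infty$, define
$$\mathcal E_\rho=\frac{\rho^2}{2}\,\psi\!\left(\frac a\rho\right),\qquad a=\frac{|s(1)|}2+\left(\Big\|s-\frac{s(1)}2\Big\|-\frac\rho2\right)_+.\tag{2}$$
Set $\mathcal E_\rho=\infty$ if $\rho\le\operatorname{osc}s$, and $\mathcal E_\infty=\lim_{\rho\to\infty}\mathcal E_\rho=s(1)^2/16$.

**Theorem 2.3 (Limit error without the linear layer).** *Under the assumptions of Theorem 2.2, for every $f\in C([0,1])$, the error $E_r(f)$ converges in law on $[0,\infty]$ to $\mathcal E_\rho$. In particular, for totally random weights and a standard normal variable $Z$,*
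$$\min_{\text{all }\tau}\|F_{\tau W}-f\|\ \xrightarrow{\ d\ }\ \frac{Z^2}{48}.$$

For shuffled weights $s(1)=0$, and there are three phases. The error diverges for $\rho<\operatorname{osc}s$, has a positive finite limit for $\operatorname{osc}s<\rho<2\|s\|$, and vanishes for $\rho>2\|s\|$. The limiting probabilities of universality, with and without the linear layer, are therefore the distribution functions of Kuiper (1960) and Kolmogorov (1933):
$$\mathbb P(\operatorname{osc}s<\rho)=\sum_{k\in\mathbb Z}(1-12k^2\rho^2)e^{-6k^2\rho^2},\qquad \mathbb P(\mathcal E_\rho=0)=\sum_{k\in\mathbb Z}(-1)^ke^{-3k^2\rho^2/2}.$$

**Theorem 2.4 (Number of moved weights).** *For the shuffled initialization, every $f\in C([0,1])$ and every fixed $\varepsilon>0$, whp*
$$\tfrac1{100}\,N^{2/3}\varepsilon^{-1/3}\le K(f,\varepsilon)\le C\,N^{2/3}\varepsilon^{-1/3}.$$

### 2.4. Proof ideas

By (1), the slope of a randomly ordered network is a random walk of size $\sqrt N$. Training must flatten this walk, and fitting the target afterwards costs much less. The argument for Theorems 2.2 and 2.3 has three steps.

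1. A permutation of range $r$ can carry a net weight of at most about $r/2$ across any cut. The walk can therefore be flattened only if it fits in a strip of width $r$.
2. Nothing crosses the endpoints, so the flow needs about $\sqrt N$ slots to build up. A slope of order $\sqrt N$ on an interval of length $N^{-1/2}$ leaves an error of order one. This is the source of $\mathcal E_\rho$.
3. Sorting the weights by explicit keys attains both bounds at once. Short swaps then remove the residual and add the target.

For Theorem 2.4, only fluctuations on scales above $h$ need cancelling, where $\sqrt N h^{3/2}\approx\varepsilon$. This takes about $\sqrt{Nh}$ moves in each of $1/h$ intervals.

## 3. UAP under restricted permutations

### 3.1. The construction of linear and step corrections

**Lemma 3.1.** *For affine functions $g_1,\dots,g_m$ on $[0,1]$ and $t\in[0,1]^m$, there is $\xi\in\{0,1\}^m$ with $\|\sum_i(\xi_i-t_i)g_i\|\le\max_i\|g_i\|$. Equivalently, coefficients in $[-1,1]$ can be rounded to signs with error at most $2\max_i\|g_i\|$.*

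*Proof.* The condition $\sum t_i'g_i=\sum t_ig_i$ imposes two linear equations on $t'\in[0,1]^m$. An extreme point of the resulting polytope has at most two fractional coordinates. Round them to the nearest integer. ∎

A *step* of an interval is a continuous monotone function that vanishes to the left of the interval and is constant to its right. That constant is its *height*.

**Lemma 3.2.** *Partition $[x_0,x_1]\subset[0,1]$ into cells of length at most $h$. Let $R$ be $\Lambda$-Lipschitz, zero on $[0,x_0]$ and constant on $[x_1,1]$. Suppose each cell has a finite family of steps whose heights have the sign of the increment of $R$ over that cell. Suppose their moduli are at most $\mu$ and add up to at least the modulus of the increment. Then some subsum of the steps is within $\mu+\Lambda h$ of $R$.*

*Proof.* Work from left to right, keeping the error $e$ (subsum minus $R$) at cell endpoints in $[-\mu,\mu]$. By symmetry, suppose the next increment is $\Delta\ge0$. Using no steps gives the new error $e-\Delta\le\mu$, and using all steps gives at least $e\ge-\mu$. Adding them one at a time therefore reaches $[-\mu,\mu]$. The subsum is monotone on each cell, which gives the bound inside the cell. ∎

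A *flip* exchanges $p_k$ and $q_k$. It has range one and adds $(q_k-p_k)(x-b_k)$ to the network. Call a knot *positive* if $p_k\ge\frac12$ and $q_k\le-\frac12$, and *negative* if $p_k\le-\frac12$ and $q_k\ge\frac12$.

**Lemma 3.3 (Finishing).** *Let $\Lambda\ge1$ and $0<h\le h_0\le1/20$. Suppose that, for $\theta$, every open interval of length $h/3$ in $[h_0,1-h_0]$ contains at least $100\Lambda$ knots of each type. Let $G-F_\theta=A+R$, where $A$ is affine with $\|A\|\le\Lambda/h$, and $R$ is $\Lambda$-Lipschitz with $R(0)=0$. Then at most $40\Lambda/h$ disjoint swaps, each between slots whose knots are at most $h$ apart, bring the network within $30\Lambda h_0$ of $G$.*

*Proof.* Assign the knots of each type alternately to two pools. In every interval as above, each pool has at least $49\Lambda$ knots of each type.

**a)** *Add the affine part by flips.* Let $t=\lceil4\Lambda/h\rceil$. From the first pool choose $t$ knots of each type in $[0,\frac14]$, and likewise in $[\frac34,1]$. Their flips add functions $g_k=\lambda_k(x-b_k)$ with $1\le|\lambda_k|\le2$, where the type determines the sign of $\lambda_k$.

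Let $\varphi$ be a nonzero linear functional on affine functions, normalized by $\max_{b\in[0,1]}|\varphi(x-b)|=1$. The map $b\mapsto\varphi(x-b)$ is affine, so on one of the two quarters it has constant sign and modulus at least $\frac12$. Since $A=A(1)x-A(0)(x-1)$,
$$\sum_k\varphi(g_k)_+\ge t/2\ge2\|A\|\ge\varphi(A).$$
By separation, $A$ is a combination of the $g_k$ with coefficients in $[0,1]$. Lemma 3.1 gives at most $20\Lambda/h$ flips that add $A-A_1$, where $A_1$ is affine and $\|A_1\|\le2$.

**b)** *Add the rest by steps.* It remains to add $R^+=R+A_1(1)x$ and $R^-=A_1(0)(1-x)$. Both are $3\Lambda$-Lipschitz, and $R^+(0)=R^-(1)=0$. Tile a maximal interval $[h_0,x_1]\subset[h_0,1-h_0]$ by cells of length $h$. Setting the derivative of $R^+$ to zero outside this interval changes $R^+$ by at most $9\Lambda h_0$.

Take second-pool knots $b_k,b_l$ of opposite types in the first and last thirds of a cell. Exchanging $p_k$ and $p_l$ adds
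$$(p_l-p_k)\big[(x-b_k)_+-(x-b_l)_+\big].$$
This is a step whose height has modulus in $[h/3,2h]$ and a sign of our choice. Lemma 3.2 applies with $\lceil9\Lambda\rceil$ disjoint swaps per cell. It approximates $R^+$ within $2h+3\Lambda h+9\Lambda h_0\le14\Lambda h_0$. The same argument on the $q$-slots, from right to left, approximates $R^-$. ∎

### 3.2. Proof of Theorem 2.1

Fix an integer $\ell\ge1$ and $\delta\in(0,\frac12]$. Let $A$ be affine, and let $R$ be Lipschitz with $R=0$ on $[0,\delta]$ and $0\le R'\le\ell\delta/2$. We first show that
$$E_{2\ell-1}(A+R)\to0\quad\text{in probability}.\tag{3}$$

**a)** *One swap makes one step.* Split the knots into consecutive groups of $3\ell$. Match each knot $k$ in the first third of a group with $l=k+\ell$. Keep all unmatched knots in reserve. Exchanging $q_k=-v_k$ with $p_l=v_l$ has range $2\ell-1$. After this exchange the two knots contribute
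$$(v_k+v_l)\big[(x-b_k)_+-(x-b_l)_+\big]-v_l(b_l-b_k).\tag{4}$$
This is a step plus a constant. The moduli of all these constants add up to at most $\ell$.

The largest height tends to zero in probability. By the law of large numbers, the total height available in a fixed cell $I\subset[\delta,1]$ tends to $\frac{2\ell}3\int_I\bar v\ge\frac23\ell\delta|I|$. Here $\bar v(x)=x$ for equidistant $v_k$, and $\bar v=\frac12$ for random $v_k$. (For random knots, write the spacings as normalized independent exponentials.) By Lemma 3.2 with small fixed cells, whp a selection of these steps is within any prescribed distance of $R$.

**b)** *The other knots supply the affine part.* Every knot not involved in a selected swap contributes $\pm v_k(x-b_k)$, with the sign set by a flip. We need their sum to approximate $A$ minus the constants in (4), an affine function of bounded norm.

Fix $\eta\in(0,1)$ and set aside the reserve knots with $\eta/2\le v_k\le\eta$. By Lemma 3.1, the others can be signed so that their sum has norm at most $2$. Whp, a positive proportion of the knots set aside lie in each of $[0.55\eta,0.65\eta]$ and $[0.85\eta,0.95\eta]$. Summing $v_k(x-b_k)$ over these two families gives functions $\lambda_i(x-\bar b_i)$ with $\lambda_i\to\infty$ and $|\bar b_1-\bar b_2|\ge\eta/5$.

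Every affine function of bounded norm is thus eventually a combination of the functions set aside, with coefficients in $[-1,1]$. Lemma 3.1 rounds the coefficients to signs with error at most $2\eta$. All swaps used are disjoint, so (3) follows.

**c)** *Complete the proof.* It suffices to treat an $L$-Lipschitz $f$ with $L>0$. Put $A=f(0)-Lx$ and $R(x)=\int_\delta^{\max(x,\delta)}(f'+L)$. Then $\|f-A-R\|\le2L\delta$ and $0\le R'\le2L$.

If $r_N\to\infty$, apply (3) with $\ell\ge4L/\delta$. For $E_1^{\rm lin}$, apply it with $\ell=1$ to $(A+R)/\gamma$, where $\gamma=4L/\delta$. In both cases let $\delta\to0$.

Conversely, if $r_N\le r$ along a subsequence, then $|\Theta(j)|\le2r+1$, so $\operatorname{osc}F'\le4r+2$. A uniform limit of such functions is Lipschitz. Hence $\sqrt x$ stays a fixed positive distance from all of them. ∎

### 3.3. Regularity of the random initializations

From now on $W$ is shuffled or totally random. Whp, for all index intervals $J$, all intervals $V\subset[-1,1]$ and $I\subset[0,1]$, and $i\in\{0,1\}$,
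$$\Big|\sum_{j\in J,\ w_j\in V}w_j^i-\frac{|J|}2\int_Vw^i\,dw\Big|\le\sqrt{|J|}\,\log N,\tag{5}$$
$$\big|\#\{k:b_k\in I\}-n|I|\big|\le\big(1+\sqrt{n|I|}\big)\log^2N.\tag{6}$$
These follow from Hoeffding's and Bernstein's inequalities, with a union bound over $J$ and over endpoints on a grid of mesh $1/N$. The counting bounds for single grid cells extend them to arbitrary endpoints.

For shuffled weights, Hoeffding's inequality remains valid for sampling without replacement (Hoeffding, 1963, Section 6). The population averages are whp within $O(\sqrt{\log N/N})$ of their limits, and this error is absorbed in (5).

By Skorokhod's representation theorem, we may couple the widths so that, almost surely, (5) and (6) hold for all large $N$ and
$$\|S(N\,\cdot)/\sqrt N-s\|\to0.\tag{7}$$
Sections 3.4 and 3.5 are deterministic arguments under (5)–(7). Error terms there are uniform in the slot and in $x$.

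### 3.4. Transport the weights at full capacity

**Lemma 3.4 (Capacity).** *Let $r=O(\sqrt N)$. For every permutation of range at most $r$,*
$$|\Theta(j)-S(j)|\le\frac r2+o(\sqrt N)\quad(0\le j\le N),\qquad|\Theta(j)|\le\frac{jr}{j+r}+o(\sqrt N)\quad(1\le j\le2r).$$
*The second bound also holds for the sum of the last $j$ weights.*

*Proof.* Weights that enter the first $j$ slots come from $(j,j+r]$, and those that leave come from $(j-r,j]$. By (5),
$$\Theta(j)-S(j)\le\sum_{j<i\le j+r}(w_i)_++\sum_{j-r<i\le j}(-w_i)_+\le\frac r2+o(\sqrt N).$$
Next, for $t\in[-1,1]$,
$$\Theta(j)\le jt+\sum_{i\le j+r}(w_i-t)_+=jt+(j+r)\frac{(1-t)^2}4+o(\sqrt N).$$
Take $t=1-2j/(j+r)$. The remaining bounds follow by changing signs and reversing the slots. ∎

To describe the behaviour near an endpoint, define for $|u|\le\frac12$ and $y\ge0$
$$\chi_u(y)=\operatorname{sgn}(u)\Big(|u|-\frac y{1+y}\Big)_+.$$
This function is 1-Lipschitz and vanishes for $y\ge y_u:=|u|/(1-|u|)$, where $y_u\le1$. Direct integration gives $\int_0^\infty|\chi_u|=\psi(|u|)$.

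**Lemma 3.5 (Transport).** *Let $r/\sqrt N$ have a limit in $(0,\infty)$. Let $u:[0,1]\to(-\frac12,\frac12)$ be Lipschitz, and equal to a nonzero constant near each endpoint. There is a permutation of range at most $r+o(r)$ such that*
$$\Theta(j)=S(j)+r\Big[u\big(\tfrac jN\big)-\chi_{u(0)}\big(\tfrac jr\big)-\chi_{u(1)}\big(\tfrac{N-j}r\big)\Big]+o(r).\tag{8}$$
*Moreover, any $m\le r$ consecutive slots in $[3r,N-3r]$ receive $m/4+o(r)$ weights from each of $[\frac12,1]$ and $[-1,-\frac12]$.*

*Proof.* We give each weight a real key $\kappa_j$ and then sort by keys.

**a)** *Keys in the interior.* Choose a Lipschitz function $\beta:[0,1]\to(0,1)$, constant near the endpoints, with $|u|\le\beta\le1-|u|$ and
$$\beta(0)=\begin{cases}u(0),&u(0)>0,\\1+u(0),&u(0)<0,\end{cases}\qquad\beta(1)=\begin{cases}1-u(1),&u(1)>0,\\-u(1),&u(1)<0.\end{cases}$$
For example, interpolate from these values to $\frac12$ inside the end intervals on which $u$ is constant. With $u,\beta$ evaluated at $j/N$, call $w_j$ *high* if $w_j>1-2\beta$, and *low* otherwise. Set
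$$\kappa_j=j-\frac{ru}\beta\quad(\text{high}),\qquad\kappa_j=j+\frac{ru}{1-\beta}\quad(\text{low}).$$
Then $|\kappa_j-j|\le r$.

Let $ry_{u(0)}\le z\le N-ry_{u(1)}$. On the window $|j-z|\le2r$, freeze $u,\beta$ at their values at $z/N$. They change by $O(N^{-1/2})$. By (5), this reclassifies $o(r)$ weights, and it shifts the other keys by $O(1)$.

Suppose $u\ge0$. Up to $o(r)$ elements, $\{j:\kappa_j\le z\}$ is obtained from $\{j\le z\}$ by adding the high weights in $(z,z+ru/\beta]$ and deleting the low weights in $(z-ru/(1-\beta),z]$. By (5), and up to errors $o(r)$, both families have $ru$ elements, and their sums are $ru(1-\beta)$ and $-ru\beta$. Hence
$$\#\{j:\kappa_j\le z\}=z+o(r),\qquad\sum_{\kappa_j\le z}w_j=S(z)+ru(z/N)+o(r).\tag{9}$$
If $u<0$, high weights are deleted and low weights are added, and (9) holds again.

**b)** *Keys near the endpoints.* Suppose $u=u(0)>0$. Near the left endpoint, high weights have key $j-r$ and low weights have key $j+ry_u$. For the high weights with $j\le2r$, replace the key by
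$$\kappa_j=\max\Big\{j-r,\ r\,\frac{1-w_j}{1+w_j}\Big\}.$$
The second entry lies in $[0,ry_u)$. So $|\kappa_j-j|\le r$ still holds, and (9) is unaffected.

For $0\le y<y_u$, we now have $\kappa_j\le ry$ exactly when $j\le r(1+y)$ and $w_j\ge(1-y)/(1+y)$. By (5), there are $ry+o(r)$ such weights, and their sum is
$$\frac{ry}{1+y}+o(r)=S(ry)+r\big[u-\chi_u(y)\big]+o(r),$$
because $S(ry)=o(r)$.

The other endpoint cases reduce to this one. Negating the weights replaces $(u,\beta)$ by $(-u,1-\beta)$, and reversing the slots replaces it by $(-u,\beta)$.

**c)** *Sort.* All keys lie in $[0,N+1]$, and the counting estimate in (9) holds throughout that interval. The rank of $\kappa_j$ is therefore $\kappa_j+o(r)$, however ties are broken. Sending each weight to its rank has range at most $r+o(r)$. The weights in the first $j$ slots differ from those with key at most $j$ by $o(r)$ elements, which proves (8).

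Finally, up to $o(r)$ elements, $m$ consecutive interior slots receive the high weights of one index interval of length $m$ and the low weights of another. The last assertion follows from (5). ∎

### 3.5. Proof of Theorems 2.2 and 2.3

We have $\max\{|c|,|c-s(1)|\}=|s(1)|/2+|c-s(1)/2|$. Thus the number in (2) satisfies
$$a=\min\big\{\max\{|c|,|c-s(1)|\}:\ \|s-c\|\le\rho/2\big\}.\tag{10}$$
Steps a)–c) prove the upper bounds, for which we may assume that $f$ is Lipschitz. Steps d)–f) prove the lower bounds.

**a)** *Flatten the walk.* Let $\operatorname{osc}s<\rho<\infty$. Choose $c\notin\{0,s(1)\}$ and $\rho'<\rho$ with $\|s-c\|<\rho'/2$, and fix a small $\eta>0$. Choose $u$ as in Lemma 3.5, with $\|s+\rho'u-c\|\le\eta$ and with $s+\rho'u=c$ at both endpoints. Apply that lemma with $r'=\lfloor\rho'\sqrt N\rfloor$.

Cut the knots into consecutive blocks of $\ell=\lfloor\eta\sqrt N\rfloor$, allowing a shorter last block. By the last assertion of the lemma, each block whose slots lie in $[3r',N-3r']$ can be rearranged internally to have at least $\ell/7$ knots of each type. Do so. In the identity
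$$F(x)=\sum_k\frac{p_k+q_k}2|x-b_k|+\sum_k\frac{p_k-q_k}2(x-b_k),$$
flipping a whole block negates its contribution to the second sum and exchanges the two types. By Lemma 3.1, we can flip blocks so that the second sum has norm at most $2\ell$.

These operations change $\Theta$ by at most $2\ell$. Thus $\max|\Theta|=O(\sqrt N)$, and summation by parts gives $F(0)=O(\sqrt N)$. Also $Q=S(N)/2+O(\ell)=O(\sqrt N)$.

Define
$$H(x)=r'\int_{1/2}^x\Big[\chi_{u(0)}\Big(\frac{Nt}{r'}\Big)+\chi_{u(1)}\Big(\frac{N(1-t)}{r'}\Big)\Big]dt.$$
This function vanishes on $[r'/N,1-r'/N]$ and is monotone on each end interval. Moreover,
$$|H(0)|\to\rho'^2\psi(|c|/\rho'),\qquad|H(1)|\to\rho'^2\psi(|c-s(1)|/\rho').$$
By (1) and (6)–(8),
$$\big|F'+H'+Q-c\sqrt N\big|\le(3\eta+o(1))\sqrt N.\tag{11}$$

**b)** *Remove the residual.* Let $g$ have supremum norm and Lipschitz constant bounded independently of $N$. Apply Lemma 3.3 to $G=g-H$, with
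$$\Lambda=4\eta\sqrt N,\qquad h=C_1\eta/\sqrt N,\qquad h_0=4\rho/\sqrt N.$$
By (6), an interval of length $h/3$ contains at least $C_1/6-3$ complete blocks. A large absolute constant $C_1$ therefore supplies the required knots, and $h\le h_0$ for small $\eta$. By (11), we may take $A=G(0)-F(0)+(Q-c\sqrt N)x$, whose norm is $O(\sqrt N)=o(\Lambda/h)$.

The resulting network is within $480\rho\eta$ of $g-H$. Its total range is at most $r'+C\eta\sqrt N+o(\sqrt N)$, which is at most $r$ when $\eta$ is small.

**c)** *Choose $g$.* For $g=f+\frac12[H(0)(1-x)+H(1)x]$, the shape of $H$ gives
$$\|g-H-f\|\le\tfrac12\max\{|H(0)|,|H(1)|\}+o(1).$$
Let $\eta\to0$, then $\rho'\to\rho$, and optimize $c$ using (10). This yields $\limsup E_r(f)\le\mathcal E_\rho$. Taking instead $g=Mf$ and $\gamma=1/M$, and letting $M\to\infty$ after $N$, yields $E_r^{\rm lin}(f)\to0$. Both conclusions extend to $\rho=\infty$ by monotonicity in $r$.

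**d)** *The obstruction in the interior.* Let $0\le\rho<\infty$. For any sequence of networks of range at most $r$, put $c_N=Q/\sqrt N$. Lemma 3.4, with (1), (6) and (7), gives
$$\big|F'(x)/\sqrt N-s(x)+c_N\big|\le\rho/2+o(1).\tag{12}$$
Suppose $\|F\|$ is bounded along a subsequence. Averaging (12) over fixed intervals shows that $c_N$ is bounded there, and that each limit point $c$ satisfies $\|s-c\|\le\rho/2$. Consequently, $\operatorname{osc}s>\rho$ implies $E_r(f)\to\infty$.

Still assuming $\operatorname{osc}s>\rho$, choose two intervals on which the averages of $s$ differ by $\rho+\delta$, with $\delta>0$. Suppose $\alpha+\gamma F\to f$ uniformly along a subsequence. The mean slopes of $\gamma F$ on the two intervals are then bounded. By (12), they differ by at least $|\gamma|\sqrt N(\delta-o(1))$, so $|\gamma|\sqrt N$ is bounded.

By (12) again, $\gamma F'$ has bounded oscillation. Its mean is bounded too, so $f$ is Lipschitz. Hence $\liminf E_r^{\rm lin}(f)>0$ for every non-Lipschitz $f$.

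**e)** *The obstruction at the endpoints.* Let $\operatorname{osc}s<\rho<\infty$. Take optimal networks along a subsequence realizing $\liminf E_r(f)$. By c) and d), we may assume $c_N\to c$ with $\|s-c\|\le\rho/2$. Put $u=|c|/\rho\le\frac12$. For $0\le y=Nx/r\le y_u$, Lemma 3.4 and (6) give
$$-\operatorname{sgn}(c)\,F'(x)\ge r\chi_u(y)-o(\sqrt N).$$
Integrating, $F$ changes by at least $\rho^2\psi(|c|/\rho)-o(1)$ on an interval of length $o(1)$. On this interval $f$ changes by $o(1)$, so $2\|F-f\|\ge\rho^2\psi(|c|/\rho)-o(1)$.

At the right endpoint, $F'$ equals $S(N)-Q$ minus a sum of the last weights. The same bound follows with $|c-s(1)|$ in place of $|c|$. By (10), $\liminf E_r(f)\ge\mathcal E_\rho$.

**f)** *Unrestricted permutations.* One of $|Q|$ and $|S(N)-Q|$ is at least $T=|S(N)|/2$. By symmetry suppose it is $|Q|$. Since $|\Theta(j)|\le j$, we have
$$-\operatorname{sgn}(Q)\,F'(x)\ge T-Nx-o(\sqrt N)\qquad(0\le x\le T/N).$$
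As in e), $2\|F-f\|\ge T^2/(2N)-o(1)$. Thus $\liminf E_r(f)\ge s(1)^2/16$.

**g)** *Complete the proof.* The law of $\operatorname{osc}s$ has no atoms (Feller, 1951; Kuiper, 1960). In our coupling, therefore, $E_r(f)\to\mathcal E_\rho$ almost surely. This proves Theorem 2.3, since $s(1)=Z/\sqrt3$ for totally random weights. Theorem 2.2 follows from c), d) and Fatou's lemma. ∎

### 3.6. Proof of Theorem 2.4

We use two facts about a uniformly random ordering, conditionally on the knots and on the multiset of weights.

- **Concentration** (Maurey, 1979). If a transposition changes $X$ by at most $d$, then $\mathbb P(|X-\mathbb EX|>t)\le2\exp(-t^2/(CNd^2))$.
- **Central limit theorem** (Bolthausen, 1984). Let $a_j,w_j\in[-1,1]$ and $\sum w_j=0$. Then $\sum a_jw_j$ has mean zero and variance $\frac1{N-1}\sum(a_j-\bar a)^2\sum w_j^2$. It is asymptotically normal whenever this variance tends to infinity.

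Put $\sigma(x)=S(Nx)$ and $\Lambda=N^{0.26}$. By (1), (5) and (6), whp every permuted network satisfies
$$F'=\sigma+D-Q+o(\Lambda),\qquad D(x)=\Theta(2k(x))-S(2k(x)).\tag{13}$$
Divide $[0,1]$ into $m=\lfloor N^{1/3}\varepsilon^{-2/3}/25\rfloor$ cells $I$ of length $h=1/m$.

**a)** *The lower bound.* Let $\Delta_Ig$ be the mean of $g$ on the right half of $I$ minus its mean on the left half. If $\|F-f\|\le\varepsilon$ and $I=[x,x+h]$, then for large $N$
$$|\Delta_IF'|=\frac2h\,\big|F(x)-2F(x+h/2)+F(x+h)\big|\le\frac{9\varepsilon}h.$$
Let $K_I$ count the moved slots whose knots lie in the interior of $I$. Then $|\Delta_ID|\le2K_I$. Since $\Lambda=o(\varepsilon/h)$, (13) gives
$$2K(f,\varepsilon)\ge\sum_I|\Delta_I\sigma|-10\varepsilon m^2.$$

Now $\Delta_I\sigma=\sum_jT_I(j/N)w_j$, where $T_I$ is the tent of height one on $I$. Its variance is $(1+o(1))Nh/9$. The central limit theorem and $\sqrt{2/\pi}/3>1/4$ give $\mathbb E|\Delta_I\sigma|\ge\sqrt{Nh}/4$ for large $N$, uniformly in $I$.

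A transposition changes $\sum_I|\Delta_I\sigma|$ by at most $4$, so whp this sum is at least $\sqrt{Nm}/5$. Hence
$$2K(f,\varepsilon)\ge\Big(\frac1{25}-\frac{10}{625}-o(1)\Big)N^{2/3}\varepsilon^{-1/3},$$
which proves the lower bound.

**b)** *Replace the walk by a function of small variation.* Let $\omega_I$ be the oscillation of $\sigma$ on the closed cell $I$. Divide $I$ into $t_I=1+\lfloor6h\omega_I/\varepsilon\rfloor$ equal pieces. On each piece, let $U$ be the linear interpolant of $\sigma$ plus a tent chosen so that $U$ and $\sigma$ have the same integral there.

The tent has height at most $2\omega_I$ in modulus, so $|U-\sigma|\le3\omega_I$ on $I$. The function $U$ is continuous, $U(0)=U(1)=0$, and
$$\Big|\int_0^x(\sigma-U)\Big|\le\frac\varepsilon2,\qquad\int_0^1|U'|\le Y:=5\sum_I\Big(\omega_I+\frac{6h\omega_I^2}\varepsilon\Big).\tag{14}$$
By (5), $\omega_I=O(N^{1/3}\log N)$. It follows that $\|U'\|=O(N^{2/3}\log^2N)$ and $\|U\|=O(\sqrt N\log N)$.

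The sequence $S(j)/(N-j)$, $j<N$, is a martingale. Doob's inequality and exchangeability give $\mathbb E\omega_I^2\le CNh$, and hence $\mathbb EY\le CN^{2/3}\varepsilon^{-1/3}$.

Truncating each $\omega_I$ at $N^{1/3}\log^2N$ leaves $Y$ unchanged whp. A transposition changes at most two of the $\omega_I$, each by at most $2$, so it changes the truncated sum by $O(\log^2N)$. By concentration, whp $Y\le CN^{2/3}\varepsilon^{-1/3}$.

**c)** *Subtract $U$ by swaps.* Put $\eta=N^{-1/4}$, $M=\lceil N^{0.7}\rceil$ and $x_i=i/M$. By (6), each interval $(x_i,x_{i+1})$ has at least $N^{0.3}/3$ knots. Whp each contains a $p$-slot with weight above $1-\eta$ and one with weight below $-1+\eta$. Indeed, a given interval fails with probability at most $2\exp(-N^{0.05}/C)$.

For $t\in[0,1)$, let $z_i=\lfloor t+U(x_i)/2\rfloor$. Then $z_0=z_M=0$, and the bound on $U'$ gives $|z_{i+1}-z_i|\le1$. Averaging over $t$ shows that some $t$ satisfies $\sum_i|z_{i+1}-z_i|\le Y/2$. Fix such a $t$.

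In each interval where $z$ rises, select a $p$-slot with weight above $1-\eta$. Where it falls, select one with weight below $-1+\eta$. For each half-integer level, match its first crossing by $z$ with its second, its third with its fourth, and so on. Swap the matched slots. This moves at most $Y/2$ weights.

Exactly $|z_i|$ of these swaps straddle $x_i$, and each contributes $-2\operatorname{sgn}(z_i)+O(\eta)$ to $D(x_i)$. Each grid interval contains at most one moved slot. Therefore
$$D=-U+O(1+\eta\|U\|)=-U+o(\Lambda).\tag{15}$$

**d)** *Complete the proof.* Choose a Lipschitz $g$ within $\varepsilon/4$ of $f$, and put $G(x)=g(x)+\int_0^x(\sigma-U)$. By (14), $\|G-f\|\le3\varepsilon/4$. By (13) and (15), $G-F=A+R$, where $A=g(0)-F(0)+Qx$ and $R$ is $\Lambda$-Lipschitz with $R(0)=0$.

The $q$-slots have not been touched. Thus $Q=\sum q_k$ and $F(0)=\sum q_kb_k$ have mean zero, and by concentration both are whp $O(\sqrt N\log N)$.

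We apply Lemma 3.3 with both length parameters equal to $N^{-0.3}$, so that the condition on $A$ reads $\|A\|\le N^{0.56}$. Initially a knot has each type with probability $1/16+o(1)$. By concentration, a union bound over index intervals, and (6), whp every interval of length $N^{-0.3}/3$ has at least $N^{0.7}/C$ knots of each type. Step c) disturbed only $O(N^{2/3})$ of them, so the lemma applies.

It brings the network within $30N^{-0.04}$ of $G$ using $O(N^{0.56})$ further swaps. Hence whp $K(f,\varepsilon)\le Y/2+O(N^{0.56})\le CN^{2/3}\varepsilon^{-1/3}$. ∎

## 4. Discussion and Future Work

### 4.1. The role of the initialization

The pairing in Cai et al. (2025) has two separate effects. It makes the total weight zero, which removes the error $Z^2/48$. It also keeps every partial sum bounded, which removes the need for long moves. Shuffling preserves the first effect and destroys the second. This may bear on the advantage of paired weights in their experiments, but our theorems concern the best permutation and do not analyze a training algorithm.

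### 4.2. Generalizing to other scenarios

We measure range in the order of the knots, and other physical layouts may behave differently. Theorem 2.4 and the law $Z^2/48$ do not depend on the layout. The latter does use the fact that all knots lie inside the domain. We have not determined the cost of rewiring in higher dimensions, or whether $K(f,\varepsilon)\,\varepsilon^{1/3}N^{-2/3}$ converges to a constant.

## 5. Conclusion

At large width, the cost of permutation training is governed by the initial order of the weights. From the paired order, one round of adjacent swaps and an output scale give the UAP. From a random order, the range must exceed the oscillation of the partial sums, and without an output scale the remaining error has the explicit law (2). For shuffled weights, moving on the order of $N^{2/3}\varepsilon^{-1/3}$ of them is necessary and sufficient, whatever the target.
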